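\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ms}{\mathbf{q}}

\title{The VC-Dimension of Uncertain Linear and Bilinear\\ Matrix Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study the largest Vapnik-Chervonenkis dimension (VC-dimension) of an uncertain linear or bilinear matrix inequality (LMI or BMI) of size $n$ in $m\ge2$ design variables. The available upper bound is $2m\lg(4en^2)$, where $\lg$ is the binary logarithm. We show that the best possible bound is $m(\lg n+\lg\lg n+O(1))$, for strict and nonstrict inequalities alike. The matching lower bound is attained by BMIs. LMIs already attain the leading term $m\lg n$ for every $m\ge2$, and also the second term when $m$ is large. As a consequence, we obtain an explicit sample bound in which the logarithms of the matrix size and of the inverse accuracy are added rather than multiplied, and we prove that its order is optimal when no violated sample is allowed. For a robot manipulator benchmark, the number of samples drops by a factor of about $13$.
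\end{abstract}

\section{Introduction}

Randomized algorithms deal with an uncertain design constraint by imposing it on finitely many random samples of the uncertainty. Statistical learning theory tells us how many samples make the outcome reliable, and its answer depends on the VC-dimension of the constraint, see \citet{Vap98} and \citet{ATC09}. For several stabilization problems this parameter was estimated by \citet{VB01}. \citet{CDTVW14} then treated general uncertain LMIs and BMIs. For matrices of size $n$ and $m$ design variables, they proved the bounds
\begin{equation}\label{eq:old}
d\le 2m\lg(4en^2)\quad\text{(strict)},\qquad d\le 2m\lg(4en2^n)\quad\text{(nonstrict)}.
\end{equation}

These estimates come from a general theorem on Boolean combinations of polynomial inequalities, of the kind established by \citet{GJ95}. The second one can be brought to the order of the first by testing the coefficients of the characteristic polynomial, but the leading term obtained in this way is still $4m\lg n$. Sign counting has also been used by \citet{OC21} in the transposed setting, where the coefficient matrices are the unknowns.

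The closest lower bounds known to us belong to the theory of Venn diagrams. The largest independent family of convex $n$-gons in the plane has $(1+o(1))\lg n$ members, see \citet{RRS51}, \citet{Gru75} and \citet{CRW07}. Since polygons are described by diagonal LMIs, taking products gives about $\lfloor m/2\rfloor\lg n$. This leaves a factor of at least eight between the two sides.

The main contribution of this paper is to close that gap, including the second-order term. We prove that the largest VC-dimension of an uncertain LMI or BMI differs from $m(\lg n+\lg\lg n)$ by at most $7m$, for all $m,n\ge2$. For LMIs alone, we determine the leading term for every $m\ge 2$, and the second term up to a gap described in Remark~\ref{rem:gap}. The upper bound combines a shift of the eigenvalues with a known method for counting the regions of an arrangement of hypersurfaces. Most of the work is in the lower bounds. They rest on the fact that, near a suitable convex curve, LMIs of size $n$ can imitate any polynomial of degree up to a constant times $n^2$, and that BMIs can do so from both sides of the curve.

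Finally, we derive the corresponding sample complexity and evaluate it on the robot manipulator example of \citet{CDTVW14}.

\section{Problem Formulation}

We consider the following two problems. In both, the uncertainty $q$ ranges over a set $\mathbb{Q}\subset\R^\ell$, and the coefficients are real symmetric $n\times n$ matrices with arbitrary measurable dependence on $q$.

\begin{problem}[Uncertain strict LMI]\label{p:lmi}
Minimize a linear function of $x\in\R^{m_x}$ subject to
\[
F_0(q)+\sum_{i=1}^{m_x}x_iF_i(q)\succ0\qquad\text{for all }q\in\mathbb{Q}.
\]
\end{problem}

\begin{problem}[Uncertain strict BMI]\label{p:bmi}
Minimize a linear function of $(x,y)\in\R^{m_x}\times\R^{m_y}$ subject to
\[
F_0(q)+\sum_{i=1}^{m_x}x_iF_i(q)+\sum_{j=1}^{m_y}y_jG_j(q)+\sum_{i=1}^{m_x}\sum_{j=1}^{m_y}x_iy_jH_{ij}(q)\succ0\qquad\text{for all }q\in\mathbb{Q}.
\]
\end{problem}

We regard Problem~\ref{p:lmi} as the case $m_y=0$ of Problem~\ref{p:bmi}. We write $\theta=(x,y)$ and $m=m_x+m_y$, and we denote the constraint matrix by $F(\theta,q)$. Let $\ms=(q^{(1)},\dots,q^{(N)})$ consist of independent samples from a probability measure on $\mathbb{Q}$. As is customary, all events below are assumed to be measurable.

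\begin{definition}[Probability of violation and empirical violation]
Let $g(\theta,q)=0$ if $F(\theta,q)\succ0$, and $g(\theta,q)=1$ otherwise. We set
\[
V_g(\theta)=\Pr\{g(\theta,q)=1\},\qquad \widehat V_g(\theta,\ms)=\frac1N\sum_{k=1}^Ng(\theta,q^{(k)}).
\]
\end{definition}

The randomized strategy replaces the robust constraint by $\widehat V_g(\theta,\ms)\le\rho$, for a chosen level $\rho\in[0,1)$. A BMI solver may return any feasible point of the sampled problem, so the guarantee should cover all such points.

\begin{definition}[Probability of one-sided constrained failure]
For $\varepsilon\in(0,1)$, let
\[
p_g(N,\varepsilon,\rho)=\Pr\big\{\text{some }\theta\text{ has }\widehat V_g(\theta,\ms)\le\rho\text{ and }V_g(\theta)-\widehat V_g(\theta,\ms)>\varepsilon\big\}.
\]
\end{definition}

\section{Vapnik-Chervonenkis Theory}

This section collects the notions and the one probabilistic inequality that we need.

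\begin{definition}[Shatter coefficient and VC-dimension]
The shatter coefficient $\mathbb{S}(N)$ is the maximum, over $\ms\in\mathbb{Q}^N$, of the number of distinct patterns $(g(\theta,q^{(k)}))_{k=1}^N$ obtained as $\theta$ ranges over $\R^m$. The VC-dimension $d$ is the largest $N$ with $\mathbb{S}(N)=2^N$. We denote by $d^*(m_x,m_y,n)$ the largest VC-dimension among all instances of Problem~\ref{p:bmi} with the given dimensions.
\end{definition}

\begin{theorem}[Vapnik and Chervonenkis]\label{t:vc}
For every $\eta>0$,
\[
\Pr\Big\{\text{some }\theta\text{ has }V_g(\theta)-\widehat V_g(\theta,\ms)>\eta\sqrt{V_g(\theta)}\Big\}\le4\,\mathbb{S}(2N)\,e^{-N\eta^2/4}.
\]
\end{theorem}

For a proof, see \citet[Chapter 4]{Vap98} or \citet{AS93}.

\section{Main Results}

We first determine the VC-dimension, and then turn to the number of samples.

\subsection{Computation of the VC-Dimension}

\begin{theorem}[Sharp VC bounds for strict LMIs/BMIs]\label{t:main}
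Let $m\ge2$, $n\ge2$ and $\lambda=\lg n+\lg\lg n$.
\begin{enumerate}
\item[(i)] For all $m_x,m_y\ge0$ with $m_x+m_y=m$,
\[
d^*(m_x,m_y,n)\le m(\lambda+6).
\]
\item[(ii)] If $m_y\le2m_x$ and $m_x\le2m_y$, then
\[
d^*(m_x,m_y,n)\ge m(\lambda-7).
\]
\item[(iii)] For LMIs, and hence for all $m_x,m_y\ge 0$ with $m_x+m_y=m$,
\[
d^*(m_x,m_y,n)\ge d^*(m,0,n)\ge m\big(\lambda-8-\lg\min\{m,\,2+\lg\lg n\}\big)-\tfrac12\lg\lg n.
\]
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof.} See Appendix~\ref{a:upper} for (i) and Appendix~\ref{a:lower} for (ii) and (iii).

\medskip
Every $m\ge2$ can be split as required in (ii). Therefore, the best bound in terms of $m$ and $n$ that holds for both Problems~\ref{p:lmi} and~\ref{p:bmi} is
\[
m\,(\lg n+\lg\lg n+O(1)).
\]
Part (i) is smaller than the strict bound in \eqref{eq:old} for every $n\ge2$, asymptotically by a factor of four.

\begin{remark}[LMIs and unbalanced BMIs]\label{rem:gap}
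By (i) and (iii), $d^*(m_x,m_y,n)=(1+o(1))\,m\lg n$ as $n\to\infty$, uniformly in $m\ge2$ and in the split. Thus convexity does not lower the leading term. In the plane, this term is twice what diagonal LMIs can achieve. The second term is $(1+o(1))\,m\lg\lg n$ when both $m$ and $n$ tend to infinity. For LMIs with fixed $m$, and for BMIs with fixed dimensions outside the range of (ii), our bounds differ by $\frac12\lg\lg n+O(1)$, and we do not know which one is closer to the truth. The hypothesis $m\ge2$ is needed, because an LMI in one variable defines an interval.
\end{remark}

Part (i) follows from the next estimate, which is more convenient for numerical purposes.

\begin{theorem}[Shatter coefficient of LMIs/BMIs]\label{t:shatter}
For every instance of Problem~\ref{p:lmi} or~\ref{p:bmi} and every $N\ge1$,
\[
\mathbb{S}(N)\le n^m\binom{m}{m_x}\binom{N+m}{m}.
\]
\end{theorem}

\noindent\textbf{Proof.} See Appendix~\ref{a:upper}.

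\subsection{Sample Complexity Bounds}

Put $\mu=(\rho+\varepsilon)/\varepsilon^2$. Using Theorem~7 of \citet{ATC09}, \citet{CDTVW14} showed that $p_g(N,\varepsilon,\rho)\le\delta$ whenever
\begin{equation}\label{eq:oldN}
N\ge5\mu\Big(\ln\frac4\delta+2m\lg(4en^2)\,\ln(40\mu)\Big).
\end{equation}
The next corollary replaces the product of logarithms by a sum.

\begin{corollary}\label{c:upper}
Let $\varepsilon,\delta\in(0,1)$ and $\rho\in[0,1)$. For Problems~\ref{p:lmi} and~\ref{p:bmi}, we have $p_g(N,\varepsilon,\rho)\le\delta$ whenever
\begin{equation}\label{eq:newN}
N\ge5\mu\Big(\ln\frac4\delta+\ln\binom m{m_x}+m\ln n+m\ln(1+40\mu)\Big).
\end{equation}
\end{corollary}

\noindent\textbf{Proof.} The function $u\mapsto u/\sqrt{\widehat V_g+u}$ is increasing for $u>0$. Hence $\widehat V_g\le\rho$ and $V_g-\widehat V_g>\varepsilon$ imply $(V_g-\widehat V_g)/\sqrt{V_g}>\mu^{-1/2}$, and Theorem~\ref{t:vc} gives $p_g\le4\,\mathbb{S}(2N)e^{-N/(4\mu)}$. With $t=1/(40\mu)$, we have
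\[
\binom{2N+m}m\le t^{-m}(1+t)^{2N+m}\le(1+40\mu)^me^{N/(20\mu)}.
\]
Theorem~\ref{t:shatter} then yields $p_g\le4\binom m{m_x}n^m(1+40\mu)^me^{-N/(5\mu)}$, which is at most $\delta$ under \eqref{eq:newN}.\qed

\medskip
For $\rho=0$, only the constant factor can be improved.

\begin{corollary}\label{c:lower}
Let $m,n\ge2$ and $\varepsilon,\delta\in(0,1/100]$. The least $N$ such that $p_g(N,\varepsilon,0)\le\delta$ for all instances with dimensions $m_x,m_y,n$ and all probability measures is
\[
\Theta\Big(\frac{m\ln(n/\varepsilon)+\ln(1/\delta)}{\varepsilon}\Big),
\]
with absolute constants.
\end{corollary}

\noindent\textbf{Proof.} See Appendix~\ref{a:sample}.

\begin{remark}[Relation with the scenario approach]
For LMIs with $\rho=0$, the bound of \citet{CG08} does not involve $n$. That bound concerns the optimal solution of the sampled program, whereas $p_g$ concerns all its feasible points. Corollary~\ref{c:lower} shows that the stronger guarantee costs a factor of order $\ln(n/\varepsilon)$ in the term containing $m$.
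\end{remark}

\section{Semidefinite Constraints}

We now replace $\succ$ by $\succeq$ in Problems~\ref{p:lmi} and~\ref{p:bmi} and in the definition of $g$. Although the two bounds in \eqref{eq:old} are far apart, the quantities that they estimate are equal.

\begin{theorem}[Nonstrict LMIs/BMIs]\label{t:nonstrict}
For given $m_x,m_y,n$ and $N$, the largest value of $\mathbb{S}(N)$ is the same for strict and for nonstrict inequalities. In particular, so is $d^*(m_x,m_y,n)$. Theorems~\ref{t:main} and~\ref{t:shatter} and Corollaries~\ref{c:upper} and~\ref{c:lower} hold unchanged for nonstrict inequalities.
\end{theorem}

\noindent\textbf{Proof.} See Appendix~\ref{a:nonstrict}.

\section{Numerical Example}

The static output feedback problem for a robot manipulator joint in \citet{CDTVW14} is a BMI with $n=11$. It has $m_x=11$ variables for the Lyapunov matrix and the performance level, and $m_y=2$ controller gains. The bounds \eqref{eq:old} give $d\le269$ in the strict case and $d\le465$ in the nonstrict case. Theorem~\ref{t:shatter} gives $2^d\le78\cdot11^{13}\binom{d+13}{13}$, so that $d\le107$ in both cases. Table~\ref{tab} evaluates the two sample bounds.

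\begin{table}[h]
\centering
\begin{tabular}{cccc}
\toprule
$\varepsilon$&$\delta$&Bound \eqref{eq:oldN}&Bound \eqref{eq:newN}\\
\midrule
$0.2$&$10^{-2}$&$3.58\times10^4$&$2.76\times10^3$\\
$0.1$&$10^{-4}$&$8.12\times10^4$&$6.20\times10^3$\\
$0.05$&$10^{-6}$&$1.82\times10^5$&$1.38\times10^4$\\
$0.01$&$10^{-8}$&$1.13\times10^6$&$8.16\times10^4$\\
$0.005$&$10^{-10}$&$2.45\times10^6$&$1.77\times10^5$\\
\bottomrule
\end{tabular}
\caption{Sample bounds for the manipulator example with $\rho=0$, to three significant digits.}\label{tab}
\end{table}

\section{Conclusions}

We have determined the worst-case VC-dimension of uncertain LMIs and BMIs, taken together, to within a constant per design variable. Neither convexity nor the choice between strict and nonstrict inequalities affects the leading term. The resulting sample bound has optimal order at level $\rho=0$. The exact second-order term for LMIs with a fixed number of variables remains open.

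\appendix

\section{Proof of Theorem~\ref{t:shatter} and Theorem~\ref{t:main}(i)}\label{a:upper}

We start with a standard perturbation argument.

\begin{lemma}\label{l:shift}
Let $\mathcal M$ be a finite set of real symmetric matrices. For all small $\eta>0$ and all $M\in\mathcal M$, the matrices $M\pm\eta I$ are nonsingular, and
\[
M\succ0\iff M-\eta I\succ0,\qquad M\succeq0\iff M+\eta I\succ0.
\]
\end{lemma}

\noindent\textbf{Proof.} Take $\eta$ smaller than the modulus of every nonzero eigenvalue that occurs.\qed

\medskip
The point of the shift is that we can count regions cut out by one determinant per sample, instead of sign patterns of many minors. Counting regions goes back to \citet{War68}. We use the critical point method of \citet{BSW24}, which builds on \citet{CHKS06}, together with the multihomogeneous B\'ezout theorem in the following form \citep{MS87}. Consider a square polynomial system whose unknowns are divided into groups of sizes $k_1,\dots,k_r$, and in which every equation has degree at most $D_i$ in the $i$-th group. Then the number of nonsingular solutions is at most $\frac{(k_1+\dots+k_r)!}{k_1!\cdots k_r!}\prod_iD_i^{k_i}$.

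Fix $\ms\in\mathbb{Q}^N$, and choose one value of $\theta$, called a witness, for each pattern that occurs. Apply Lemma~\ref{l:shift} to the matrices $F(\theta,q^{(k)})$ at all witnesses, and put
\[
P_k(\theta)=\det\big(F(\theta,q^{(k)})-\eta I\big),\qquad U=\{\theta\in\R^m:P_1(\theta)\cdots P_N(\theta)\ne0\}.
\]
All witnesses lie in $U$. The inertia of $F(\theta,q^{(k)})-\eta I$ is constant on each connected component of $U$. Hence different witnesses lie in different components, and it suffices to count the components.

By Sard's theorem, the map $\theta\mapsto\theta-\sum_k\nabla P_k/P_k$ on $U$ has a regular value $a$. Then all critical points of
\[
\Phi(\theta)=\sum_{k=1}^N\ln|P_k(\theta)|-\tfrac12\|\theta-a\|^2
\]
are nondegenerate. The function $e^\Phi$ extends continuously by zero outside $U$ and tends to zero at infinity. Thus each component of $U$ contains a maximizer of $\Phi$ on that component, which is a critical point.

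Setting $u_k=1/P_k(\theta)$, each critical point gives a solution of
\[
u_kP_k(\theta)=1\quad(k=1,\dots,N),\qquad \sum_ku_k\nabla P_k(\theta)=\theta-a.
\]
This solution is nonsingular. Indeed, the Jacobian contains the invertible block $\operatorname{diag}(P_k)$, whose Schur complement is the Hessian of $\Phi$. Each of the $N+m$ equations has degree at most $n$ in $x$, at most $n$ in $y$, and at most $1$ in $u$. So the number of components is at most $n^m\frac{(N+m)!}{m_x!\,m_y!\,N!}$, which proves Theorem~\ref{t:shatter}.

For Theorem~\ref{t:main}(i), write $d=mt$. Then
\[
2^{mt}\le(2n)^m\binom{d+m}m\le\big(2en(1+t)\big)^m,
\]
that is, $2^t/(1+t)\le2en$. The left side increases for $t\ge1$. Since $\lambda+7\le9\lg n$, its value at $t=\lambda+6$ is $64n\lg n/(\lambda+7)\ge64n/9>2en$. Hence $t<\lambda+6$.\qed

\section{Proof of Theorem~\ref{t:main}(ii) and (iii)}\label{a:lower}

We call $N$ constraints \emph{independent} if all $2^N$ patterns of satisfied and violated constraints occur as the variables range over their domain. Any $N$ matrix inequalities of the same dimensions are the values at $q=1,\dots,N$ of a single uncertain one, for instance by polynomial interpolation in $q$. Thus $d^*$ is the largest size of an independent family. We use the following facts without further comment.
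\begin{itemize}
\item A matrix can be enlarged by an identity block, and an LMI is a BMI for every split of its variables.
\item The conjunction of two matrix inequalities is expressed by their direct sum.
\item A union of independent families in disjoint sets of variables is independent.
\end{itemize}
Two overlapping intervals for each variable give
\begin{equation}\label{eq:trivial}
d^*(m_x,m_y,n)\ge2m\qquad(n\ge2).
\end{equation}

\subsection{Imitating polynomials of high degree}

Plane curves of degree $n$ defined by LMIs depend on order $n^2$ parameters, compare \citet{HV07}. We first exhibit an explicit curve along which that many parameters can be used.

Fix $L\ge1$, put $L_1=L$ and $L_2=L+1$, and define
\[
\phi_i(\xi)=\sum_{l=1}^{L_i}\frac1{\xi+l},\qquad c=\phi_1(1)+\phi_2(1),\qquad h(\xi_1,\xi_2)=c-\phi_1(\xi_1)-\phi_2(\xi_2).
\]
Since $\partial h/\partial\xi_2>0$ on the positive quadrant, the equation $h=0$ defines a positive analytic function $\xi_2=\chi(\xi_1)$ on an open interval $\mathcal I\subset(0,\infty)$ containing $1$, with $\chi(1)=1$.

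\begin{lemma}\label{l:curve}
The $L(L+1)$ functions $\xi\mapsto\dfrac1{(\xi+l)(\chi(\xi)+l')}$, where $1\le l\le L$ and $1\le l'\le L+1$, are linearly independent on $\mathcal I$.
\end{lemma}

\noindent\textbf{Proof.} A linear relation with coefficients $b_{ll'}$ means that the polynomial
\[
Q(\xi_1,\xi_2)=\sum_{l,l'}b_{ll'}\prod_{i\le L,\ i\ne l}(\xi_1+i)\prod_{i\le L+1,\ i\ne l'}(\xi_2+i)
\]
vanishes on the graph of $\chi$. As $Q(-l,-l')$ is a nonzero multiple of $b_{ll'}$, it is enough to show that $Q$ vanishes at all points $(-l,-l')$.

View $\phi_i$ as an analytic map from the circle $\R\cup\{\infty\}$ to itself. It has simple poles, a simple zero at $\infty$, and negative derivative elsewhere. It is therefore a covering map. Lifting the path $t\mapsto\tan t$, we obtain analytic maps $\xi_1,\xi_2:\R\to\R\cup\{\infty\}$ with
\[
\phi_1(\xi_1(t))=\tan t=c-\phi_2(\xi_2(t)),
\]
which pass through $(1,1)$ at some time $t_0$. The function $Q(\xi_1(t),\xi_2(t))$ is meromorphic on $\R$ and vanishes near $t_0$, so it vanishes identically.

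Each $\xi_i(t)$ moves around the circle in a fixed direction, and it is a pole of $\phi_i$ exactly when $t\in\pi/2+\pi\mathbb Z$. At these successive times, $\xi_1$ runs cyclically through $L$ poles and $\xi_2$ through $L+1$ poles. Since $L$ and $L+1$ are coprime, every pair $(-l,-l')$ is visited.\qed

\medskip
Let $\Psi$ be the class of functions on $(0,\infty)$ of the form
\[
\psi(z)=\alpha z+\beta-\sum_{l=1}^{\kappa}\frac{c_l}{z+a_l},\qquad \alpha,\beta\in\R,\quad a_l,c_l>0,\quad\kappa\ge0.
\]
We say that $\psi$ has $\kappa$ poles. For $r\ge0$, we consider two types of functions of $\zeta=(s,\tau,z_1,\dots,z_r)\in\R^2\times(0,\infty)^r$:
\begin{align*}
\text{type I:}\quad&f=as+P(\tau)+\sum_{i=1}^r\psi_i(z_i),\qquad a\ge0,\ \psi_i\in\Psi,\\
\text{type II:}\quad&f=-s+P(\tau).
\end{align*}
In both cases, $P$ is an arbitrary real polynomial of degree less than $L(L+1)$.

\begin{lemma}\label{l:real}
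Let $f_1,\dots,f_N$ be of type I or II, and let $Z$ be a finite set on which none of them vanishes. Then there are points $\theta_\zeta\in\R^{r+2}$, $\zeta\in Z$, and symmetric matrix functions $F_k(\xi_1,\xi_2,z_1,\dots,z_r)$ such that
\[
F_k(\theta_\zeta)\succ0\iff f_k(\zeta)>0\qquad\text{for all }k\text{ and }\zeta\in Z.
\]
If $f_k$ is of type I with $\kappa$ poles in total, then $F_k$ is affine and has size $2L+2+\kappa$. If $f_k$ is of type II, then $F_k$ has size $2L+2$, and its entries are linear combinations of $1,\xi_1,\xi_2,\xi_1\xi_2$.
\end{lemma}

\noindent\textbf{Proof.} Replacing $a=0$ by a small positive number does not change any sign on $Z$. After dividing by $a$, we may assume $a=1$ in all functions of type I.

\emph{Step 1: rescaling.} Let $\mathcal W$ be the span of the functions in Lemma~\ref{l:curve}, and let $D=L(L+1)$ be its dimension. The Wronskian of linearly independent analytic functions is not identically zero \citep{Boc00}. Hence, for some $\xi_0\in\mathcal I$, the space $\mathcal W$ has a basis with
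\[
w_i(\xi)=(\xi-\xi_0)^i+O(|\xi-\xi_0|^D),\qquad i=0,\dots,D-1.
\]
For each fixed $\tau$, we have $\eta^{-i}w_i(\xi_0+\eta\tau)\to\tau^i$ as $\eta\to0$. So we can fix $\eta>0$ and $\omega_k\in\mathcal W$ such that $\xi_0+\eta\tau\in\mathcal I$ on $Z$, and such that replacing the polynomial part of $f_k$ by $\omega_k(\xi_0+\eta\tau)$ changes no sign on $Z$. We make this replacement.

For a small $\nu>0$, define $\theta_\zeta=(\xi_1,\xi_2,z_1,\dots,z_r)$ by
\[
\xi_1=\xi_0+\eta\tau,\qquad h(\xi_1,\xi_2)=\nu s.
\]
By the implicit function theorem, this is possible with $\xi_2\to\chi(\xi_1)$ as $\nu\to0$.

\emph{Step 2: perturbed arrow matrices.} Consider
\[
A=\begin{bmatrix}c_0&\mathbf 1^T\\ \mathbf 1&\operatorname{diag}(\Delta_1,\dots,\Delta_{2L+1})\end{bmatrix},\qquad v=\Big(1,-\frac1{\Delta_1},\dots,-\frac1{\Delta_{2L+1}}\Big)^T,
\]
with coordinate vectors $e_0,\dots,e_{2L+1}$. Suppose that the $\Delta_j$ have positive limits as $\nu\downarrow0$, so that $v$ has a limit $\bar v$. Suppose also that $c_0-\sum_j1/\Delta_j=\nu\sigma$ with $\sigma$ fixed. Then $Av=\nu\sigma e_0$.

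Let $E$ be a fixed symmetric matrix. In the basis $v,e_1,\dots,e_{2L+1}$, the quadratic form of $A+\nu E$ has corner entry $\nu(\sigma+v^TEv)$, the rest of its first row is $O(\nu)$, and its remaining block has a positive definite limit. The Schur complement of that block is $\nu(\sigma+\bar v^TE\bar v)+o(\nu)$. Therefore, if $\sigma+\bar v^TE\bar v\ne0$, then for all small $\nu>0$
\begin{equation}\label{eq:arrow}
A+\nu E\succ0\iff\sigma+\bar v^TE\bar v>0.
\end{equation}

\emph{Step 3: type I.} Take $c_0=c$, and let the $\Delta_j$ be the quantities $\xi_i+l$ for $i=1,2$ and $1\le l\le L_i$. At $\theta_\zeta$ we have $\sigma=s$. Each function in Lemma~\ref{l:curve} is a product of two entries of $\bar v$. So there is a constant symmetric matrix $E_k$ with $\bar v^TE_k\bar v=\omega_k(\xi_1)$ on $\mathcal I$. By \eqref{eq:arrow}, for small $\nu$ the matrix
\[
A+\nu E_k+\nu\sum_i\psi_i(z_i)\,e_0e_0^T
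\]
is positive definite at $\theta_\zeta$ exactly when $f_k(\zeta)>0$. Its only nonaffine terms are the terms $-\nu c_l/(z_i+a_l)$ in the corner. Remove each of them and add a new row and column, with $z_i+a_l$ on the diagonal, $\sqrt{\nu c_l}$ in the position of $e_0$, and zeros elsewhere. Since $z_i+a_l>0$, taking Schur complements shows that the resulting affine matrix $F_k$ has the required property.

\emph{Step 4: type II.} Now let the $\Delta_j$ be the quantities $l+l^2/\xi_i$, and take $c_0=\sum_{i=1}^2\sum_{l=1}^{L_i}1/l-c$. The identity
\[
\frac1{l+l^2/\xi_i}=\frac1l-\frac1{\xi_i+l}
\]
shows that $c_0-\sum_j1/\Delta_j=-h$, so that $\sigma=-s$. It also shows that the entries of $\bar v$ span the same space of functions as in Step~3. Hence there is again a constant symmetric $E_k$ with $\bar v^TE_k\bar v=\omega_k(\xi_1)$. The matrix $F_k=\xi_1\xi_2(A+\nu E_k)$ has entries of the required form. Since $\xi_1\xi_2>0$ at $\theta_\zeta$, the claim follows from \eqref{eq:arrow}.

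There are finitely many pairs $(k,\zeta)$, so a single $\nu$ works for all of them.\qed

\subsection{Auxiliary lemmas}

The first lemma arranges all binary patterns economically. It relies on the codes of \citet{Ham50} and on symmetric chain decompositions. Here a half-integer is an element of $\mathbb Z+\frac12$.

\begin{lemma}\label{l:comb}
For an integer $R\ge4$, put $K=\lfloor\lg R+\lg\lg R\rfloor-1$ and $K'=\lfloor\lg R+\frac12\lg\lg R\rfloor$.
\begin{enumerate}
\item[(a)] There are polynomials $p_k(t)=\prod_i(t_{ki}-t)$, $k=1,\dots,K$, with all $t_{ki}>0$ and $1\le\deg p_k\le2R$, and a finite set $T\subset(0,\infty)$ containing none of their roots, such that the constraints $p_k(t)>0$ are independent over $t\in T$.
\item[(b)] There are half-integers $\alpha_{jk},\beta_{jk}$ such that the $K$ constraints $\alpha_{jk}<\sigma<\beta_{jk}$, $k=1,\dots,K$, are independent over $(j,\sigma)\in\{1,\dots,R\}\times\{0,\dots,K\}$.
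\item[(c)] If $R\ge16$, there are half-integers $\gamma_{jk}$ such that the $K'$ constraints $\sigma>\gamma_{jk}$, $k=1,\dots,K'$, are independent over $(j,\sigma)\in\{1,\dots,R\}\times\{0,\dots,K'\}$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.} For $0\le\sigma\le K$, let $u_\sigma\in\mathbb F_2^K$ have ones exactly in its first $\sigma$ coordinates. Choose $b$ with $2^b\le K+1<2^{b+1}$. As $u_1,\dots,u_K$ form a basis, some linear map $\mathbb F_2^K\to\mathbb F_2^b$ sends $u_1,\dots,u_{2^b-1}$ onto the nonzero vectors. Every vector is then the sum of an element of the kernel and some $u_\sigma$. The kernel has $2^{K-b}<2^{K+1}/(K+1)\le R$ elements, because $2^{K+1}\le R\lg R$ and $K+1\ge\lg R$. Listing them with repetitions, we obtain $v_1,\dots,v_R$ such that the vectors $v_j+u_\sigma$ exhaust $\mathbb F_2^K$.

(a) Attach the vectors $v_1+u_0,\dots,v_1+u_K,v_2+u_0,\dots,v_R+u_K$, in this order, to the points of $T=\{1,\dots,R(K+1)\}$. Attach the all-ones vector to $t=0$. The $k$-th coordinate changes once within each of the $R$ groups, and at most once just before each group. Place a root of $p_k$ at the midpoint of every change. Then $p_k(t)>0$ exactly when the $k$-th coordinate at $t$ equals $1$.

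(b) Take $(\alpha_{jk},\beta_{jk})=(k-\frac12,K+\frac12)$ if the $k$-th coordinate of $v_j$ is $0$, and $(-\frac12,k-\frac12)$ otherwise. The pattern at $(j,\sigma)$ is $v_j+u_\sigma$.

(c) The subsets of $\{1,\dots,K'\}$ can be partitioned into $\binom{K'}{\lfloor K'/2\rfloor}$ chains \citep{dBTK51}. This number is at most $2^{K'}/\sqrt{K'}\le R$, since $2^{K'}\le R\sqrt{\lg R}$ and $K'\ge\lg R$. Extend the chains to maximal chains, and repeat some to obtain exactly $R$. If $k$ is the $i$-th element added along the $j$-th chain, put $\gamma_{jk}=i-\frac12$.\qed

\medskip
The second lemma is a form of the classical reactance expansion of a Hurwitz polynomial \citep{Fos24}. We include the short proof.

\begin{lemma}\label{l:foster}
Let $p(t)=\prod_{i=1}^b(t_i-t)$, with $b\ge1$ and $t_i>0$. There is $\psi\in\Psi$, with at most $b/2$ poles, such that $\psi(t^2)-t$ has the sign of $p(t)$ for all $t>0$.
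\end{lemma}

\noindent\textbf{Proof.} Write $p(t)=p_e(t^2)-t\,p_o(t^2)$. Both $p_e$ and $p_o$ have positive coefficients, so $\psi=p_e/p_o$ has the sign property. Moreover, $\deg p_o=\lfloor(b-1)/2\rfloor$ and $\deg p_e\le\deg p_o+1$.

For $\omega\ge0$, the number $p_e(-\omega^2)+\mathrm i\omega p_o(-\omega^2)=\prod_i(t_i+\mathrm i\omega)$ has argument $\varphi(\omega)=\sum_i\arctan(\omega/t_i)$. The function $\varphi$ has positive derivative and increases from $0$ to $b\pi/2$. For each integer $1\le l<b/2$, define $\omega_l$ by $\varphi(\omega_l)=l\pi$. The points $-\omega_l^2$ are $\lfloor(b-1)/2\rfloor$ distinct zeros of $p_o$, so they are all of its zeros. From $\psi(-\omega^2)=\omega\cot\varphi(\omega)$, the residue of $\psi$ at $-\omega_l^2$ is $-2\omega_l^2/\varphi'(\omega_l)<0$. Hence $\psi\in\Psi$.\qed

\subsection{Three independent families}

\begin{lemma}\label{l:blocks}
With $R\ge4$ and $K,K'$ as in Lemma~\ref{l:comb},
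\begin{enumerate}
\item[(a)] $d^*(1,1,8R+4)\ge2K$;
\item[(b)] $d^*(2,1,8R+4)\ge3K$;
\item[(c)] $d^*(b,0,2bR+2)\ge(b-1)K+K'$ for all $b\ge2$, provided that $R\ge16$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.} We apply Lemma~\ref{l:real} with $L=2R$, so that polynomials of degree up to $2R^2$ are allowed. Let $p_k$ and $T$ be as in Lemma~\ref{l:comb}(a).

We first let the single variable $\tau$ carry two pieces of information, an index $j\in\{1,\dots,S\}$ and a value $t\in T$. Put
\[
w(\tau)=M\prod_{j=1}^S(\tau-j).
\]
The roots of $w$ are simple. Hence, for large $M$, there are points $\tau_{j,t}$ with $w(\tau_{j,t})=t$, and $\tau_{j,t}\to j$ as $M\to\infty$. Given half-integers $\alpha_1,\dots,\alpha_S$, their \emph{interpolant} is the polynomial $\alpha$ of degree less than $S$ with $\alpha(j)=\alpha_j$. It does not depend on $M$. We fix $M$ so large that $|\alpha(\tau_{j,t})-\alpha_j|<\frac12$ for all the interpolants used below. Comparing an integer with $\alpha(\tau_{j,t})$ then gives the same strict inequality as comparing it with $\alpha_j$.

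(a) Take $r=0$ and $S=R$. Let $\alpha_k,\beta_k$ be the interpolants of $(\alpha_{jk})_j$ and $(\beta_{jk})_j$. Let $Z$ consist of the points $(s,\tau)=(\sigma,\tau_{j,t})$, where $\sigma\in\{0,\dots,K\}$. For $k=1,\dots,K$, consider the constraints
\[
p_k(w(\tau))>0,\qquad\qquad \alpha_k(\tau)<s<\beta_k(\tau).
\]
The pattern of the first group is determined by $t$, and that of the second by $(j,\sigma)$. By Lemma~\ref{l:comb}, the $2K$ constraints are independent over $Z$. The first group is of type I, with degree at most $2R^2$. Each constraint in the second group is a conjunction of one inequality of type I and one of type II. Lemma~\ref{l:real} gives independent BMIs in $x=\xi_1$ and $y=\xi_2$, of size at most $2(2L+2)=8R+4$.

(b) Take $r=1$ and $S=R^2$, and identify each index $j$ with a pair $(j',j'')\in\{1,\dots,R\}^2$. Let $\alpha_k',\beta_k',\alpha_k'',\beta_k''$ be the interpolants of $\alpha_{j'k},\beta_{j'k},\alpha_{j''k},\beta_{j''k}$, regarded as functions of $j$. Let $\psi_k$ be obtained from $p_k$ by Lemma~\ref{l:foster}. For $\nu>0$, let $Z$ consist of the points
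\[
\tau=\tau_{j,t},\qquad s=-t+\nu\sigma',\qquad z=t^2+\nu\sigma'',\qquad \sigma',\sigma''\in\{0,\dots,K\}.
\]
For $k=1,\dots,K$, consider the constraints
\begin{gather*}
s+\psi_k(z)>0,\\
\nu\alpha_k'(\tau)<s+w(\tau)<\nu\beta_k'(\tau),\\
\nu\alpha_k''(\tau)<z-w(\tau)^2<\nu\beta_k''(\tau).
\end{gather*}
Fix $\nu$ so small that $s+\psi_k(z)$ has the sign of $\psi_k(t^2)-t$, and hence of $p_k(t)$, throughout $Z$. On $Z$ we have $s+w(\tau)=\nu\sigma'$ and $z-w(\tau)^2=\nu\sigma''$. The patterns of the three groups are thus determined by $t$, by $(j',\sigma')$ and by $(j'',\sigma'')$, respectively. So the $3K$ constraints are independent over $Z$.

The first group is of type I, with at most $R$ poles. The second consists of conjunctions of types I and II. The third consists of conjunctions of two inequalities of type I, with $a=0$ and $\psi(z)=\pm z$. All degrees are at most $2R^2$. Lemma~\ref{l:real} gives independent BMIs in $x=(\xi_1,z)$ and $y=\xi_2$, of size at most $8R+4$.

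(c) Take $r=b-2$ and $S=R$, and let $\gamma_k$ be the interpolant of $(\gamma_{jk})_j$. Put
\[
\Pi(z)=\prod_{l=1}^L(z+l),\qquad u=s-\sum_{i=1}^r\phi_1(z_i).
\]
For $\nu>0$, let $Z$ consist of the points with $\tau=\tau_{j,t}$, $z_1,\dots,z_r\in T$ and $u=\nu^2\sigma$, where $\sigma\in\{0,\dots,K'\}$. Consider the constraints
\begin{align*}
p_k(w(\tau))&>0&&(k\le K),\\
u+\nu\,p_k(z_i)/\Pi(z_i)&>0&&(k\le K,\ i\le r),\\
u-\nu^2\gamma_k(\tau)&>0&&(k\le K').
\end{align*}
Since $\deg p_k\le L$, the function $p_k/\Pi$ is a constant plus a linear combination of the fractions $1/(z+l)$. Hence $-\phi_1+\nu p_k/\Pi\in\Psi$ for small $\nu$. All the constraints are then of type I, with at most $rL$ poles.

For small $\nu$, the left side in the second line has the sign of $p_k(z_i)$ on $Z$. The patterns are therefore determined separately by $t$, by each $z_i$, and by $(j,\sigma)$. So the $(r+1)K+K'$ constraints are independent over $Z$. Lemma~\ref{l:real} gives independent LMIs in $b$ variables, of size at most $2L+2+rL=2bR+2$.\qed

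\subsection{Completion of the proof}

\emph{Part (ii).} If $n<64$, then $\lambda<9$, and the claim follows from \eqref{eq:trivial}. Let $n\ge64$ and $R=\lfloor(n-4)/8\rfloor$. Then $R\ge n/10$, so that $\lg R\ge\lg n-3.33\ge0.44\lg n$. Consequently,
\[
K>\lg R+\lg\lg R-2\ge\lambda-3.33-1.19-2>\lambda-7.
\]
By symmetry, we may assume $m_y\le m_x\le2m_y$. Divide the variables into $m_x-m_y$ groups with dimensions $(2,1)$ and $2m_y-m_x$ groups with dimensions $(1,1)$. Lemma~\ref{l:blocks}(a),(b) gives $d^*(m_x,m_y,n)\ge mK$.

\emph{Part (iii).} If $n<256$, then $\lambda<11$, and the claim again follows from \eqref{eq:trivial}. Let $n\ge256$ and $B=\lceil\lg\lg n\rceil$, so that $3\le B\le\sqrt n/3$. For $2\le b\le B$, put $R=\lfloor(n-2)/(2b)\rfloor$. Then $R\ge n/(3b)\ge\sqrt n\ge16$. This gives $\lg\lg R\ge\lg\lg n-1$, and so
\[
K\ge\lambda-5-\lg b,\qquad K'\ge\lambda-5-\lg b-\tfrac12\lg\lg n.
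\]
By Lemma~\ref{l:blocks}(c),
\[
d^*(b,0,n)\ge b(\lambda-5-\lg b)-\tfrac12\lg\lg n.
\]
Divide the $m$ variables into $\lceil m/B\rceil$ groups whose sizes are as equal as possible. Since $m\ge2$ and $B\ge3$, every size lies between $2$ and $\min\{m,B\}$. Summing over the groups, we get
\[
d^*(m,0,n)\ge m\big(\lambda-5-\lg\min\{m,B\}\big)-\tfrac12\Big(\frac mB+1\Big)\lg\lg n.
\]
The claim follows from $\lg\lg n\le B\le2+\lg\lg n$.\qed

\section{Proof of Corollary~\ref{c:lower}}\label{a:sample}

The upper bound follows from Corollary~\ref{c:upper}. For the lower bound, we treat the three terms separately. The first two are handled by the classical argument of \citet{EHKV89}, and the third by a coupon collector argument.

Take $d=d^*(m,0,n)$ independent LMIs. By Theorem~\ref{t:main}(iii) and \eqref{eq:trivial}, $d$ is at least an absolute constant times $m\ln n$. Give each of them probability $4\varepsilon/d$, and give the remaining probability to the constraint $I\succ0$. If $N\le d/(32\varepsilon)$, then Markov's inequality shows that, with probability at least $3/4$, fewer than $d/2$ of the $d$ LMIs are drawn. A point violating exactly the undrawn ones has $\widehat V_g=0$ and $V_g\ge2\varepsilon$. If $N<\ln(1/\delta)/(8\varepsilon)$, then none of the $d$ LMIs is drawn with probability $(1-4\varepsilon)^N\ge e^{-8\varepsilon N}>\delta$, and the same conclusion holds.

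Next, let $r=\lfloor m/2\rfloor$ and $J=\lfloor1/(4\varepsilon)\rfloor\ge25$. Use the uniform distribution on the $rJ$ constraints
\[
\theta_{2i-1}\cos(2\pi j/J)+\theta_{2i}\sin(2\pi j/J)<1,\qquad i\le r,\ j\le J.
\]
In each of the $r$ planes, we can violate exactly one prescribed constraint, or none. Suppose that $N\le\frac14rJ\ln J$. Each constraint is then undrawn with probability $(1-1/(rJ))^N\ge J^{-1/2}$, and these events are pairwise negatively correlated. The number of undrawn constraints in a given plane thus has mean at least $5$ and variance at most its mean. By Chebyshev's inequality, it is zero with probability at most $1/5$. By Markov's inequality, with probability at least $3/5$ more than half of the planes contain an undrawn constraint. Violating one such constraint in each of these planes gives $\widehat V_g=0$ and $V_g>1/(2J)\ge2\varepsilon$.

Hence the required $N$ is at least a constant times each of $m\ln n/\varepsilon$, $\ln(1/\delta)/\varepsilon$ and $m\ln(1/\varepsilon)/\varepsilon$, and therefore at least a constant times their sum.\qed

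\section{Proof of Theorem~\ref{t:nonstrict}}\label{a:nonstrict}

Take $N$ constraints, all strict or all nonstrict, and one witness for each pattern that occurs. By Lemma~\ref{l:shift}, a shift by a multiple of the identity produces matrices that are nonsingular at all witnesses, and whose strict inequalities have the same patterns there. For nonsingular matrices, $\succ0$ and $\succeq0$ are equivalent. So every set of patterns that occurs for one kind of inequality also occurs for the other, with the same $m_x,m_y,n$.

This proves the statements about $\mathbb S(N)$ and $d^*$, and with them Theorems~\ref{t:main} and~\ref{t:shatter} and Corollary~\ref{c:upper} in the nonstrict case. The examples in Appendix~\ref{a:sample} involve finitely many constraints, so they transfer in the same way.\qed

\begin{thebibliography}{99}\small

\bibitem[Alamo et~al.(2009)]{ATC09}
Alamo, T., Tempo, R., \& Camacho, E.~F. (2009). Randomized strategies for probabilistic solutions of uncertain feasibility and optimization problems. \emph{IEEE Trans. Automat. Control}, 54, 2545--2559.

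\bibitem[Anthony and Shawe-Taylor(1993)]{AS93}
Anthony, M., \& Shawe-Taylor, J. (1993). A result of Vapnik with applications. \emph{Discrete Appl. Math.}, 47, 207--217.

\bibitem[B\^ocher(1900)]{Boc00}
B\^ocher, M. (1900). The theory of linear dependence. \emph{Ann. of Math.}, 2, 81--96.

\bibitem[Breiding et~al.(2024)]{BSW24}
Breiding, P., Sturmfels, B., \& Wang, K. (2024). Computing arrangements of hypersurfaces. arXiv:2409.09622.

\bibitem[de~Bruijn et~al.(1951)]{dBTK51}
de Bruijn, N.~G., van Ebbenhorst Tengbergen, C., \& Kruyswijk, D. (1951). On the set of divisors of a number. \emph{Nieuw Arch. Wiskunde}, 23, 191--193.

\bibitem[Campi and Garatti(2008)]{CG08}
Campi, M.~C., \& Garatti, S. (2008). The exact feasibility of randomized solutions of uncertain convex programs. \emph{SIAM J. Optim.}, 19, 1211--1230.

\bibitem[Carroll et~al.(2007)]{CRW07}
Carroll, J., Ruskey, F., \& Weston, M. (2007). Which $n$-Venn diagrams can be drawn with convex $k$-gons? \emph{Discrete Comput. Geom.}, 37, 619--628.

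\bibitem[Catanese et~al.(2006)]{CHKS06}
Catanese, F., Ho\c{s}ten, S., Khetan, A., \& Sturmfels, B. (2006). The maximum likelihood degree. \emph{Amer. J. Math.}, 128, 671--697.

\bibitem[Chamanbaz et~al.(2014)]{CDTVW14}
Chamanbaz, M., Dabbene, F., Tempo, R., Venkataramanan, V., \& Wang, Q.-G. (2014). A statistical learning theory approach for uncertain linear and bilinear matrix inequalities. \emph{Automatica}, 50, 1617--1625. arXiv:1305.4952.

\bibitem[Ehrenfeucht et~al.(1989)]{EHKV89}
Ehrenfeucht, A., Haussler, D., Kearns, M., \& Valiant, L. (1989). A general lower bound on the number of examples needed for learning. \emph{Inform. and Comput.}, 82, 247--261.

\bibitem[Foster(1924)]{Fos24}
Foster, R.~M. (1924). A reactance theorem. \emph{Bell System Tech. J.}, 3, 259--267.

\bibitem[Goldberg and Jerrum(1995)]{GJ95}
Goldberg, P.~W., \& Jerrum, M.~R. (1995). Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18, 131--148.

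\bibitem[Gr\"unbaum(1975)]{Gru75}
Gr\"unbaum, B. (1975). Venn diagrams and independent families of sets. \emph{Math. Mag.}, 48, 12--23.

\bibitem[Hamming(1950)]{Ham50}
Hamming, R.~W. (1950). Error detecting and error correcting codes. \emph{Bell System Tech. J.}, 29, 147--160.

\bibitem[Helton and Vinnikov(2007)]{HV07}
Helton, J.~W., \& Vinnikov, V. (2007). Linear matrix inequality representation of sets. \emph{Comm. Pure Appl. Math.}, 60, 654--674.

\bibitem[Morgan and Sommese(1987)]{MS87}
Morgan, A., \& Sommese, A. (1987). A homotopy for solving general polynomial systems that respects $m$-homogeneous structures. \emph{Appl. Math. Comput.}, 24, 101--113.

\bibitem[O'Reilly and Chandrasekaran(2021)]{OC21}
O'Reilly, E., \& Chandrasekaran, V. (2021). Spectrahedral regression. arXiv:2110.14779.

\bibitem[R\'enyi et~al.(1951)]{RRS51}
R\'enyi, A., R\'enyi, C., \& Sur\'anyi, J. (1951). Sur l'ind\'ependance des domaines simples dans l'espace euclidien \`a $n$ dimensions. \emph{Colloq. Math.}, 2, 130--135.

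\bibitem[Vapnik(1998)]{Vap98}
Vapnik, V.~N. (1998). \emph{Statistical Learning Theory}. Wiley.

\bibitem[Vidyasagar and Blondel(2001)]{VB01}
Vidyasagar, M., \& Blondel, V.~D. (2001). Probabilistic solutions to some NP-hard matrix problems. \emph{Automatica}, 37, 1397--1405.

\bibitem[Warren(1968)]{War68}
Warren, H.~E. (1968). Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 133, 167--178.

\end{thebibliography}

\end{document}
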